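\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lim}{Lim}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{On the Size of Semidefinite Relaxations\\ of Indefinite Trace Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ky Fan's trace minimization problem has an exact semidefinite relaxation of linear size. We show that one negative sign in the constraint can make the required size exponential. Consider $\inf\tr(X^{\HH}AX)$ subject to $X^{\HH}BX=I_k$, where $B$ is $n\times n$ and nonsingular with one negative eigenvalue, and $2\le k\le n-2$. A relaxation of size at most $3n^2\binom{n-2}{k-1}$ is exact for all positive semi-definite pencils $A-\lambda B$. No relaxation of size less than $\binom{n-2}{k-1}-2$ guarantees any positive fraction of the infimum for all positive definite $A$. A similar threshold is found for Brockett costs with positive definite weight when $B$ is nonsingular and indefinite with fewer than $k$ negative and more than $k$ positive eigenvalues. For one negative eigenvalue and $k\le n/2$, we also treat pencils with relative spectral gap at least $\gamma$. The least size that limits the error to half the spread of the $k$ wanted eigenvalues has logarithm $\min\{k,\sqrt{k\ln(1+1/\gamma)}\}$, up to factors and additive terms polylogarithmic in $n$. All lower bounds are unconditional.
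\end{abstract}

\section{Introduction}
Trace minimization principles connect eigenvalue problems with optimization. The prototype is due to Ky Fan \cite{fan}. If $A\in\bbC^{n\times n}$ is Hermitian with eigenvalues $\lambda_1\le\dots\le\lambda_n$, then
\begin{equation}\label{eq:fan}
\min_{X^{\HH}X=I_k}\tr(X^{\HH}AX)=\sum_{i=1}^k\lambda_i
=\max\{kt-\tr(S)\,:\,S\succeq0,\ A+S-tI\succeq0\}.
\end{equation}
The second equality \cite{aliz,ovwo} says that this nonconvex problem has an exact semidefinite relaxation of size $2n$ in which $A$ enters linearly. It is the reason that eigenvalue sums can be used in semidefinite programs that have $A$ among their variables.

The first equality has been carried over to indefinite constraints. Let $B$ be Hermitian with $n_+\ge1$ positive and $n_-\ge1$ negative eigenvalues. The Hermitian pencil $A-\lambda B$ is \emph{positive semi-definite} if $A-\lambda_0B\succeq0$ for some $\lambda_0\in\bbR$. Its finite eigenvalues are then real and are labeled
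\[
\lambda_{n_-}^-\le\dots\le\lambda_1^-\le\lambda_1^+\le\dots\le\lambda_{n_+}^+ .
\]
Liang, Wang, Zhang, and Li \cite[Theorem 3.1]{lwzl} proved that, for such a pencil, $k\le n_+$, and $D\succeq0$ with eigenvalues $\omega_1\ge\dots\ge\omega_k$,
\begin{equation}\label{eq:lwzl}
\inf_{X^{\HH}BX=I_k}\tr(DX^{\HH}AX)=\sum_{i=1}^k\omega_i\lambda_i^+ .
\end{equation}
The case $D=I_k$ goes back to \cite{kove,lilb}, and a further extension is in \cite{lili}. For $B\succ0$ the same formula holds, and it is a nonnegative combination of $k$ Ky Fan sums. It therefore has an exact relaxation of size $2nk$; see \cite{sasa} for more general statements of this kind.

We ask how far the second equality in \eqref{eq:fan} can follow the first into the indefinite setting, exactly or approximately. Our first main result concerns nonsingular $B$ with $1\le n_-<k<n_+$ and $D\succ0$. Linear size suffices to account for the first $k-n_-$ eigenvalues in \eqref{eq:lwzl}. Accounting for the next one, with any positive coefficient, takes size $\binom{n_+-n_-}{k-n_-}$ up to a factor $O(n^2)$, and no later eigenvalue can be reached. For $n_-=1$ and $D=I_k$, the best approximation ratio thus jumps from $0$ to $1$ within a polynomial window of sizes. Our second main result, for $n_-=1$, $D=I_k$, and $k\le n/2$, shows how much is saved when $\lambda_1^-$ and $\lambda_1^+$ are separated. With a constant relative gap and $k=\lfloor n/2\rfloor$, an error of at most $\frac12(\lambda_k^+-\lambda_1^+)$ takes size $\exp(n^{1/2+o(1)})$.

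Superpolynomial lower bounds for general semidefinite relaxations were first proved by Lee, Raghavendra, and Steurer \cite{lrs}, and exponential ones have appeared recently \cite{koli,bind}. Those results concern combinatorial problems. Bounds that exploit a symmetry group usually assume that the relaxation respects the symmetry \cite{fsp}, which we do not. The closest work in method is that of Scheiderer \cite{sche} and of Bodirsky, Kummer, and Thom \cite{bkt}, who deduce sum-of-squares identities, in \cite{bkt} with fractional exponents, from the existence of a semidefinite representation. We obtain such identities by a limit along a triangular subgroup of the isometry group of $B$, in a way that keeps track of size. They lead to the equality and set disjointness matrices of communication complexity. The quantity $\sqrt{k\ln(1+1/\gamma)}$ enters as the degree of a polynomial approximation to the OR function \cite{kls,bcwz}.

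Sections~\ref{sec:nogap} and~\ref{sec:gap} state the two results, and sections~\ref{sec:pf1} and~\ref{sec:pf2} prove them. Section~\ref{sec:concl} concludes.

\textbf{Notation.} $X^{\TT}$ and $X^{\HH}$ are the transpose and conjugate transpose, and $e_i$ is the $i$th column of an identity matrix. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\F}$. We write $A\succ0$ ($A\succeq0$) for Hermitian positive (semi-)definite $A$. For an operator $Y$ we put $|Y|^2=Y^{\HH}Y$ and $\Re Y=(Y+Y^{\HH})/2$. The feasible set is $\cX=\{X\in\bbC^{n\times k}:X^{\HH}BX=I_k\}$. The constants $C,C_0,C_1,\dots$ and those in $O(\cdot)$ are absolute.

\section{Pencils without a Gap Condition}\label{sec:nogap}
From now on $B$ is nonsingular. Fix $B$, $k$, and $D$. A \emph{relaxation of size $m\ge1$} is a function of the Hermitian matrix $A$ of the form
\begin{equation}\label{eq:sdp}
v(A)=\sup_y\{f(A,y)\,:\,\cL(A,y)\succeq0,\ \mathcal E(A,y)=0\}
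\end{equation}
such that $v(A)\le\tr(DX^{\HH}AX)$ for all Hermitian $A$ and all $X\in\cX$. Here $y$ is a finite vector of real variables, the maps $f$, $\cL$, $\mathcal E$ are jointly affine in $(A,y)$, and $\cL$ takes values in the $m\times m$ Hermitian matrices. Several matrix inequalities count as one block-diagonal inequality. The coefficients and the numbers of variables and equations are unrestricted. Lagrangian relaxations and all levels of sum-of-squares hierarchies have this form.

We say that $v$ \emph{detects} $\lambda_j^+$ if there is an $\eta>0$ such that
\[
v(A)\ge\eta\,\lambda_j^+\qquad\text{for all }A\succ0 .
\]
This is a weak requirement, because $\eta$ may depend on everything except $A$. For $D\succ0$, the true infimum \eqref{eq:lwzl} meets it for every $j\le k$.

\begin{theorem}\label{thm:1}
Suppose that $B$ is nonsingular, $1\le n_-<k<n_+$, and $D\succ0$. Let
\[
j_*=k-n_-+1,\qquad m_*=\binom{n_+-n_-}{k-n_-}.
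\]
\begin{enumerate}
\item[\rm(a)] Some relaxation of size at most $4n$ satisfies $v(A)\ge\omega_k\sum_{i<j_*}\lambda_i^+$ for all $A\succ0$.
\item[\rm(b)] Some relaxation of size at most $3n^2m_*$ satisfies $v(A)\ge\omega_k\sum_{i\le j_*}\lambda_i^+$ for all $A\succ0$. If $n_-=1$ and $D=I_k$, it can be chosen so that $v(A)=\sum_{i\le k}\lambda_i^+$ for all positive semi-definite pencils $A-\lambda B$.
\item[\rm(c)] Every relaxation that detects $\lambda_{j_*}^+$ has size at least $m_*-2$.
\item[\rm(d)] No relaxation detects $\lambda_j^+$ for $j>j_*$.
\end{enumerate}
\end{theorem}

The main content is the match between (b) and (c). When $n_-=1$ we have $j_*=k$, and detecting $\lambda_k^+$ is the same as having a positive approximation ratio.

\begin{corollary}\label{cor:1}
Suppose that $B$ is nonsingular, $n_-=1$, $D=I_k$, and $2\le k\le n-2$. Some relaxation of size at most $3n^2\binom{n-2}{k-1}$ is exact for all positive semi-definite pencils. Every relaxation of size less than $\binom{n-2}{k-1}-2$ satisfies
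\[
\inf_{A\succ0}\ \frac{v(A)}{\lambda_1^++\dots+\lambda_k^+}\le0 .
\]
\end{corollary}

For example, let $n=102$ and $k=51$. For $B=I_n$, size $204$ gives the exact minimum. If one diagonal entry of $B$ is changed to $-1$, size $10^{29}$ does not guarantee any positive fraction of it.

Two remarks apply to this section and the next. First, the lower bounds also hold for relaxations in primal form, which minimize $\tr(AY)$ over a projected spectrahedron containing all $XDX^{\HH}$ with $X\in\cX$. They use \eqref{eq:sdp} only through Lemma~\ref{lm:fact}, whose proof works with the roles of $A$ and $X$ exchanged. Second, the guarantees are required whatever the conditioning of the eigenvectors of $A-\lambda B$, and the lower bounds depend on this. They do not say that computing the eigenvalues of a given pencil is hard.

\section{Pencils with a Spectral Gap}\label{sec:gap}
The hard pencils behind Theorem~\ref{thm:1}(c) have $\lambda_1^-$ arbitrarily close to $\lambda_1^+$, so one may hope to do better on definite pencils. Let $n_-=1$, $D=I_k$, and $\gamma>0$. Denote by $\mathcal P_\gamma$ the set of $A$ for which $A-\lambda B$ is positive semi-definite and
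\[
\lambda_1^+-\lambda_1^-\ge\gamma\,(\lambda_k^+-\lambda_1^+).
\]
An error of $\lambda_k^+-\lambda_1^+$ is cheap to achieve on definite pencils. Indeed, if $v$ is the relaxation of Theorem~\ref{thm:1}(a), then $\sup_t[kt+v(A-tB)]$ is a relaxation of size at most $4n$. Letting $t$ increase to $\lambda_1^+$ shows that its value is at least $\sum_{i\le k}\lambda_i^+-(\lambda_k^+-\lambda_1^+)$. The next theorem gives the cost of halving this error.

\begin{theorem}\label{thm:2}
Suppose that $B$ is nonsingular, $n_-=1$, $D=I_k$, $2\le k\le n/2$, and $\gamma>0$. Let $m(\gamma)$ be the least size of a relaxation such that
\begin{equation}\label{eq:half}
v(A)\ge\sum_{i=1}^k\lambda_i^+-\frac12(\lambda_k^+-\lambda_1^+)\qquad\text{for all }A\in\mathcal P_\gamma ,
\end{equation}
and put $\Delta=\min\{k,\sqrt{k\ln(1+1/\gamma)}\}$. Then, for an absolute constant $C$,
\[
\frac{\Delta}{C}-C\ln n\ \le\ \ln m(\gamma)\ \le\ C(1+\Delta)\ln^2n .
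\]
\end{theorem}

Take $k=\lfloor n/2\rfloor$. For $\gamma\le e^{-k}$, the theorem and Corollary~\ref{cor:1} give $m(\gamma)=2^{\Theta(n)}$. For every fixed $\gamma$, however large, $m(\gamma)=\exp(n^{1/2+o(1)})$. The size stays superpolynomial as long as $\gamma=o(n/\ln^2n)$, and it is at most quasi-polynomial once $\gamma\ge n$. The lower bound uses only pencils with the three eigenvalues $-\gamma$, $0$, and $1$.

\section{Proof of Theorem~\ref{thm:1}}\label{sec:pf1}
Put $q=n_-$ and $d=n_+-n_-$. A congruence and a unitary change of the columns of $X$ do not affect sizes. So we may assume that $D=\diag(\omega_1,\dots,\omega_k)$ and
\begin{equation}\label{eq:B}
B=\begin{bmatrix}0&0&I_q\\0&I_d&0\\I_q&0&0\end{bmatrix},\qquad
x^{\HH}Bx=\|\tfrac12x_1+x_3\|^2-\|\tfrac12x_1-x_3\|^2+\|x_2\|^2 ,
\end{equation}
where $x=(x_1;x_2;x_3)$ is partitioned conformally.

The lower bounds rest on three lemmas. We use the following facts on semialgebraic sets \cite{bcr}. First-order definitions preserve semialgebraicity. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable is piecewise continuous and monotone.

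The first lemma is a form of the factorization theorem of Gouveia, Parrilo, and Thomas \cite{gpt}.

\begin{lemma}\label{lm:fact}
Let $v\not\equiv-\infty$ be a relaxation of size $m$. There are semialgebraic maps $F$ and $G$ with values in the Hermitian matrices of order $m+2$ such that
\[
\tr(DX^{\HH}AX)-\tau=\|F(A,\tau)G(X)\|_{\F}^2\qquad\text{whenever }v(A)>\tau\text{ and }X\in\cX .
\]
\end{lemma}

\begin{proof}
Let $\mathcal Z$ be the set of all feasible $(A,y)$ in \eqref{eq:sdp}. The null space of $\cL$ at a relative interior point of $\mathcal Z$ is annihilated by $\cL$ on all of $\mathcal Z$, hence on its affine hull. Restrict to this hull and remove that null space. The inequality is now strictly feasible, so semidefinite duality applies with attainment. For $X\in\cX$ it gives $R\succeq0$ and $\mu\ge0$ with
\[
\tr(DX^{\HH}AX)-f(A,y)=\tr(\cL(A,y)R)+\mu\qquad\text{on }\mathcal Z .
\]
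If $v(A)>\tau$, there is a feasible $y$ with $f(A,y)\ge\tau$. Select $(R,\mu)$ and $y$ semialgebraically. Take for $F$ and $G$ the square roots of $\diag(\cL(A,y),1,f(A,y)-\tau)$ and $\diag(R,\mu,1)$.
\end{proof}

Let $\cS$ be the group of real matrices
\[
g(Z,Y,L)=\begin{bmatrix}I&0&0\\Y&I&0\\Z-\frac12Y^{\TT}Y&-Y^{\TT}&I\end{bmatrix}
\begin{bmatrix}L&&\\&I&\\&&L^{-\TT}\end{bmatrix},
\]
where $Z=-Z^{\TT}\in\bbR^{q\times q}$, $Y\in\bbR^{d\times q}$, and $L$ is lower triangular with positive diagonal. They satisfy $g^{\TT}Bg=B$, so $A\mapsto g^{-\TT}Ag^{-1}$ preserves the eigenvalues of the pencil. With $\widetilde Y=Y'L^{-1}$,
\begin{equation}\label{eq:mult}
g(Z,Y,L)\,g(Z',Y',L')=g\bigl(Z+L^{-\TT}Z'L^{-1}+\tfrac12(\widetilde Y^{\TT}Y-Y^{\TT}\widetilde Y),\ Y+\widetilde Y,\ LL'\bigr).
\end{equation}

Call $(A,\tau)$ \emph{certified} by $v$ if there is a Hermitian $A_0$, possibly zero, such that
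\[
v\bigl(g^{-\TT}(A+\epsilon A_0)g^{-1}\bigr)>\tau\qquad\text{for all }g\in\cS,\ 0<\epsilon<1 .
\]
A \emph{test} is a functional of a vector-valued map $h$ on $\cX$ that is a finite sum of terms $\|\sum_i\alpha_ih(X_i)\|^2$. The inner sums are finite, with fixed $\alpha_i\in\bbR$ and $X_i\in\cX$.

\begin{lemma}\label{lm:lim}
Let $v$ be a relaxation of size $m$. To every certified pair $(A,\tau)$ one can attach a map $h$ from $\cX$ to a real Euclidean space so that the following hold.
\begin{enumerate}
\item[\rm(a)] $\|h(X)\|^2=\tr(DX^{\HH}AX)-\tau$.
\item[\rm(b)] For fixed $X$ and $Y$, the function $h\bigl(g(0,sY,\diag(t))X\bigr)$ of $s\in\bbR$ and $t\in(0,\infty)^q$ is a finite sum of constant vectors times $s^it_1^{\alpha_1}\cdots t_q^{\alpha_q}$, with integers $i\ge0$ and real $\alpha_l$.
\item[\rm(c)] Let $h_K$ be finitely many of these maps and $\mathcal Q_T$ finitely many tests. The matrix $M=[\mathcal Q_T(h_K)]_{K,T}$ has rank at most $(m+2)^2$. If $M$ is diagonal, it has at most $m+2$ nonzero entries.
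\end{enumerate}
\end{lemma}

\begin{proof}
Order the coordinates on $(1,\infty)\times\cS$ as follows: first $\xi\in(1,\infty)$, then the free entries of $Z$, then those of $Y$, then those of $L$, column by column from the left. For a bounded semialgebraic function $\varphi(\xi,g)$, let $\Lim\varphi$ be the result of sending the coordinates to $+\infty$ one at a time in this order. Each limit exists and is a bounded semialgebraic function of the remaining coordinates.

The operation $\Lim$ is linear and multiplicative. For vector-valued $\varphi$, $\Lim\varphi$ lies in the closure of the range of $\varphi$. By \eqref{eq:mult}, right multiplication by a fixed $g'$ replaces each coordinate by a positive constant multiple of itself plus a function of the later coordinates. Hence
\begin{equation}\label{eq:inv}
\Lim\varphi(\xi,gg')=\Lim\varphi(\xi,g).
\end{equation}
This is a concrete version of the invariant types on torsion-free definable groups known in model theory \cite{copi}.

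Write $F(\xi,g)=F\bigl(g^{-\TT}(A+A_0/\xi)g^{-1},\tau\bigr)$. By Lemma~\ref{lm:fact},
\[
\|F(\xi,g)G(gX)\|_{\F}^2=\tr\bigl(DX^{\HH}(A+A_0/\xi)X\bigr)-\tau ,
\]
which is bounded for fixed $X$. Define $h(X)=\Lim F(\xi,g)G(gX)$, regarded as a real vector. Then $h$ is semialgebraic and (a) holds.

For (b), take any $(m+2)^2+1$ elements $g_i\in\cS$. The Hermitian matrices $F(\xi,gg_i^{-1})$ are linearly dependent over $\bbR$. So $\sum_i\alpha_i(\xi,g)F(\xi,gg_i^{-1})=0$ for a semialgebraic unit vector $\alpha(\xi,g)$. Multiply by $G(gX)$ and apply $\Lim$. By \eqref{eq:inv},
\[
\sum_i(\Lim\alpha_i)\,h(g_iX)=0\qquad\text{for all }X\in\cX ,
\]
and $\Lim\alpha$ is a unit vector. Thus the translates $h(g\,\cdot)$ span a finite-dimensional space.

Finitely many evaluations separate the elements of this space, so the matrix by which $g$ acts on it is semialgebraic in $g$. Consider the subgroup $s\mapsto g(0,sY,I)$ and the $q$ subgroups in which one diagonal entry $t_l$ of $L$ varies. On each, the action is continuous somewhere and therefore everywhere. It has the form $\exp(sW)$ or $\exp(W\ln t_l)$ for a constant matrix $W$, and its entries are algebraic functions. An entire algebraic function is a polynomial. A finite sum of terms $t_l^\alpha(\ln t_l)^i$ with only finitely many branches has rational exponents and no logarithms. Composing these actions gives (b).

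For (c), each term of $\mathcal Q_T(h_K)$ equals $\Lim\|F_K(\xi,g)\sum_i\alpha_iG(gX_i)\|_{\F}^2$. So $M$ is a limit of matrices $[\tr(E_KR_T)]$ with $E_K,R_T\succeq0$ of order $m+2$. This gives the rank bound. If $M$ is diagonal, keep only the indices with $M_{KK}>0$ and argue as in \cite{lww}. Let $R=\sum_TR_T$, and let $W$ be the pseudoinverse of $R^{1/2}$. Then $\tr(E_KR_K)\le\tr(E_KR)\tr(WR_KW)$, and so
\[
\sum_K\frac{\tr(E_KR_K)}{\sum_T\tr(E_KR_T)}\le\tr(WRW)\le m+2 .
\]
In the limit every summand is $1$.
\end{proof}

We now define the hard instances. For $K\subseteq\{1,\dots,d\}$ and $\gamma\ge0$, let
\[
x^{\HH}A_{K,\gamma}x=\|\tfrac12x_1+x_3\|^2+\gamma\|\tfrac12x_1-x_3\|^2+\sum_{i\notin K}|e_i^{\TT}x_2|^2 .
\]
By \eqref{eq:B}, all $\lambda_i^-$ equal $-\gamma$, the first $|K|$ of the $\lambda_i^+$ equal $0$, and the others equal $1$. For $T\subseteq\{1,\dots,d\}$ with $|T|=k-q$ and $t\in(0,\infty)^q$, let $X_T(t)\in\cX$ have the columns
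\[
\bigl(t_le_l;\,0;\,e_l/(2t_l)\bigr)\quad(1\le l\le q),\qquad (0;\,e_i;\,0)\quad(i\in T).
\]

\begin{lemma}\label{lm:col}
Let $h$ be attached to a certified pair $(A_{K,\gamma},\tau)$, and suppose that $K\not\subseteq T$. Fix $l$ and all entries of $t$ other than $t_l$, and write $h(X_T(t))=\sum_\alpha t_l^\alpha h_\alpha$. Then $h_\alpha=0$ for $-1<\alpha<0$, and $\|h_1-h_{-1}\|^2\le\omega_l\gamma$. If $\gamma=0$, then $h(X_T(t))$ is unchanged by $t_l\mapsto1/t_l$.
\end{lemma}

\begin{proof}
Choose $i\in K\setminus T$, write $t$ for $t_l$, and replace column $l$ by
\[
\bigl(te_l;\ se_i;\ (1-s^2)e_l/(2t)\bigr).
\]
This is the effect of $g(0,(s/t)e_ie_l^{\TT},I)$, which fixes the other columns. By Lemma~\ref{lm:lim}, the value of $h/\sqrt{\omega_l}$ at the new matrix is a finite sum $u(t,s)=\sum_\alpha t^\alpha u_\alpha(s)$ with polynomial coefficients. Moreover, for a constant $\beta$,
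\begin{equation}\label{eq:norm}
\|u(t,s)\|^2=\frac{1+\gamma}{4}\Bigl(t^2+\frac{(1-s^2)^2}{t^2}\Bigr)+\frac{1-\gamma}{2}(1-s^2)+\beta .
\end{equation}
We will use the fact that a finite sum of real powers of $t$ that is bounded on $(0,\infty)$ is constant.

By \eqref{eq:norm}, $u$ has degree $2$ in $s$, and $t$ times its leading coefficient has constant norm. Hence $u_\alpha$ has degree at most $1$ for $\alpha\ne-1$. Also $u(t,\pm1)$ is bounded as $t\to0$, so $u_\alpha(\pm1)=0$ for $\alpha<0$. It follows that $-1$ is the only negative exponent, and that $u_{-1}=(1-s^2)b$ with $\|b\|^2=(1+\gamma)/4$.

Letting $t\to\infty$ shows that the largest exponent is $1$ and that $\|u_1(s)\|^2=(1+\gamma)/4$. Thus $u_1$ is constant. The terms of \eqref{eq:norm} that are free of $t$ give
\[
2\langle u_1,b\rangle(1-s^2)+\|u_0(s)\|^2=\frac{1-\gamma}{2}(1-s^2)+\beta .
\]
Comparing coefficients of $s^2$ yields $2\langle u_1,b\rangle\ge(1-\gamma)/2$, that is, $\|u_1-b\|^2\le\gamma$. Setting $s=0$ proves the first two claims.

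If $\gamma=0$, then $u(t,0)=(t+1/t)b+\tilde u(t)$, where the exponents of $\tilde u$ lie in $[0,1)$. Now \eqref{eq:norm} reads $2(t+1/t)\langle b,\tilde u\rangle+\|\tilde u\|^2=\beta$. The negative powers give $\langle b,\tilde u\rangle=0$. So $\tilde u$ is bounded and therefore constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}{\rm(c)} and {\rm(d)}]
Suppose that $v$ has size $m$ and detects $\lambda_j^+$ with constant $\eta$, where $j\in\{j_*,j_*+1\}$. Put $\tau=\eta/2$. If $|K|=j-1$, then $A_{K,0}+\epsilon A_{\emptyset,1}$ is positive definite and has $\lambda_j^+=1+\epsilon$. Hence $(A_{K,0},\tau)$ is certified. Let $h_K$ be its map.

Call $(K,T)$ \emph{even} if $h_K(X_T(t))=h_K(X_T(1/t))$ for all $t$, where $1/t$ is taken entrywise. By Lemma~\ref{lm:col}, $(K,T)$ is even whenever $K\not\subseteq T$.

We claim that $(K,T)$ is not even when $T\subseteq K$. Put $t_l=\exp(y_l)$. For $T\subseteq K$, Lemma~\ref{lm:lim}(a) says that the squares of the components of $h_K(X_T(t))$ add up to
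\[
\sum_{l=1}^q\omega_l\cosh^2y_l-\tau .
\]
Both sides are entire in $y$, so this identity holds on $\bbC^q$. If the pair were even, each component would be a real combination of functions $\cosh(\alpha^{\TT}y)$ with $\alpha\in\bbR^q$. These are real at $y_1=\dots=y_q=\mathrm i\pi/2$. The identity would then give $-\tau\ge0$, which proves the claim.

For $j=j_*+1$ we have $|K|=k-q+1\le d$, and a pair with $T\subsetneq K$ is both even and not even. So $\lambda_{j_*+1}^+$ cannot be detected. Detecting a later eigenvalue would imply detecting this one, and (d) follows.

For $j=j_*$, both $K$ and $T$ range over the $m_*$ subsets of size $k-q$, and $(K,T)$ is even exactly when $K\ne T$. For each $T$ choose $t^{(T)}$ witnessing that $(T,T)$ is not even, and use the test
\[
\mathcal Q_T(h)=\bigl\|h\bigl(X_T(t^{(T)})\bigr)-h\bigl(X_T(1/t^{(T)})\bigr)\bigr\|^2 .
\]
The matrix $[\mathcal Q_T(h_K)]$ is diagonal with positive diagonal. Lemma~\ref{lm:lim}(c) gives $m_*\le m+2$.
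\end{proof}

We turn to the constructions, and first consider the case $\boldsymbol{n_-=1}$, with $d=n-2$ and $2\le k\le d$. Every $X\in\cX$ with nonzero first row is, up to a unitary factor on the right,
\begin{equation}\label{eq:par}
X=\begin{bmatrix}1/t&0\\ z/t&V\\ (t^2-\|z\|^2+2\mathrm i\theta)/(2t)&-z^{\HH}V\end{bmatrix},
\qquad t>0,\ \theta\in\bbR,\ z\in\bbC^d,\ V^{\HH}V=I_{k-1}.
\end{equation}
Matrices with nonzero first row are dense in $\cX$, as multiplication by $g(0,Y,1)^{\TT}$ with small $Y$ shows.

On the exterior algebra $\bigwedge\bbC^d$, let $c(z)$ be the operator $z\wedge\cdot\,$. It satisfies $c(z)^2=0$ and $c(z)^{\HH}c(z')+c(z')c(z)^{\HH}=z^{\HH}z'$. Let $\psi$ be the wedge product of an orthonormal basis of the null space of $V^{\HH}$. It is a unit vector in a space of dimension $\binom d{k-1}$, and $\|c(z)\psi\|=\|V^{\HH}z\|$.

Let $\Sigma_*$ be the cone of finite sums of the following functions of the parameters in \eqref{eq:par}:
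\begin{equation}\label{eq:squares}
\|MX\|_{\F}^2\qquad\text{and}\qquad t^{-2}\|Y\psi\|^2 .
\end{equation}
Here $M$ is a constant matrix, and $Y$ is a polynomial of degree at most $2$ in the $2n-2$ real variables making up $(z,\theta,t)$, with operator coefficients. Let $\Sigma_\ell$ be the subcone in which these coefficients are combinations of \emph{words} of length at most $\ell$ in the $c(e_i)$ and $c(e_i)^{\HH}$. Both cones contain the constant $1$.

Each cone is the image of a cone of positive semi-definite Gram matrices under a linear map into a finite-dimensional space of functions. So, for either cone $\Sigma$,
\begin{equation}\label{eq:vS}
v_\Sigma(A)=\sup\{\tau\,:\,\tr(X^{\HH}AX)-\tau\in\Sigma\}
\end{equation}
is a relaxation for $D=I_k$. Its size is at most
\begin{equation}\label{eq:sizes}
n+\binom{2n}2\binom d{k-1}\quad\text{for }\Sigma_*,\qquad n+\binom{2n}2(2d+1)^\ell\quad\text{for }\Sigma_\ell .
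\end{equation}
The cone $\Sigma_*$ is closed. Indeed, once linear dependencies among the functions being squared are removed, no nonzero positive semi-definite Gram matrix represents the zero function.

Call $(U,w)$ a \emph{frame} if $U$ has $a$ columns, $1\le a\le d$, and $[U,w]^{\HH}B[U,w]=\diag(I_a,-1)$. Call it \emph{flat} if the first row of $U$ is zero. Put
\[
\chi_w=\|w^{\HH}BX\|^2,\qquad \Phi_{U,w}=\chi_w+a-\|U^{\HH}BX\|_{\F}^2 ,
\]
and define $\chi_u$ in the same way for any vector $u$. For $s>0$, $y\in\bbC^d$, and $\vartheta\in\bbR$, the matrices
\[
\begin{bmatrix}1&0&0\\y&I&0\\ \mathrm i\vartheta-\frac12\|y\|^2&-y^{\HH}&1\end{bmatrix}\diag(s,I,1/s)
\]
preserve $B$ and flatness. They act on \eqref{eq:par} by scaling $t$, changing $(z,\theta)$ affinely, and fixing $V$. Hence they preserve $\Sigma_*$ and $\Sigma_\ell$. One of them maps $w$ to a unimodular multiple of $w_0=(1;0;-\frac12)$, so we may always assume that $w=w_0$.

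A flat frame then has $U=(0;U_1;0)$, where $U_1$ has orthonormal columns $y_1,\dots,y_a$. Write $z=z_1+z_2$ with $z_1=U_1U_1^{\HH}z$, and set
\begin{gather*}
c=c(z),\quad c_i=c(z_i),\quad \rho=\|z\|^2,\quad \rho_i=\|z_i\|^2,\quad \kappa=t^2-\rho-1,\\
N=\sum_{i=1}^ac(y_i)c(y_i)^{\HH},\qquad \cG=\tfrac14\kappa^2+t^2c^{\HH}c .
\end{gather*}
The operator $N$ has eigenvalues $0,\dots,a$, commutes with $c_2$, and satisfies $Nc_1=c_1(N+1)$. Also $\psi^{\HH}N\psi=a-\|U_1^{\HH}V\|_{\F}^2$. Substituting \eqref{eq:par} gives
\begin{equation}\label{eq:fock}
t^2\chi_w=\theta^2+\psi^{\HH}\cG\psi,\qquad
t^2\Phi_{U,w}=\theta^2+\psi^{\HH}(\cG+t^2N-\rho_1)\psi .
\end{equation}

\begin{lemma}\label{lm:id}
Let $p$ be a real polynomial. Put $p_0=p(N)$, $p_\pm=p(N\pm1)$, $\delta_0=p_0-p_0^2$, $\delta_-=p_--p_-^2$, and $H=\frac12\kappa+c^{\HH}p_-c+1-p_0$. Then
\begin{align}
\cG+t^2N-\rho_1={}&H^2+|cp_-c|^2+t^2|(1-p_-)c|^2+|(1-p_--p_0)c_2|^2\notag\\
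&+|(1-p_0)c_2^{\HH}|^2+t^2(N-1+p_0)+\mathcal R,\label{eq:id}
\end{align}
where
\begin{align*}
\mathcal R={}&(t^2+\rho-1)c^{\HH}\delta_-c+(1-\rho)\delta_0+2c_2^{\HH}(\delta_0+\delta_-)c_2+2c_2\delta_0c_2^{\HH}\\
&-2\Re(c_2p_0p_+c_1^{\HH})-c_1p_+^2c_1^{\HH}.
\end{align*}
\end{lemma}

\begin{proof}
Let $E=c^{\HH}p_-c$. Expanding $H^2$ gives
\begin{align*}
\cG+t^2N-\rho_1-H^2={}&t^2c^{\HH}(1-p_-)c+t^2(N-1+p_0)+(\rho E-E^2)+\delta_0\\
&+\bigl[\rho_2-\rho p_0-E+2\Re(Ep_0)\bigr].
\end{align*}
Since $\rho=c^{\HH}c+cc^{\HH}$, we have $\rho E-E^2=|cp_-c|^2+\rho\,c^{\HH}\delta_-c$, and the bracket equals
\[
c_2^{\HH}c_2+c_2c_2^{\HH}-|p_-c-cp_0|^2-|c^{\HH}p_0|^2-c^{\HH}\delta_-c-\rho\delta_0 .
\]
The commutation rules give $p_-c-cp_0=(p_--p_0)c_2$ and $c^{\HH}p_0=p_0c_2^{\HH}+p_+c_1^{\HH}$. It remains to substitute
\begin{gather*}
1-p_-=(1-p_-)^2+\delta_-,\qquad 1-p_0^2=(1-p_0)^2+2\delta_0,\\
1-(p_--p_0)^2=(1-p_--p_0)^2+2(\delta_0+\delta_-).\qedhere
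\end{gather*}
\end{proof}

\begin{lemma}\label{lm:flat}
Let $\Sigma$ be $\Sigma_*$ or $\Sigma_\ell$, and let $\epsilon\ge0$ and $0<\beta<1$. Suppose that $\Phi_{U,w}+\epsilon(1+\chi_w)\in\Sigma$ for all flat frames with a given $a$. Then, for all frames with that $a$,
\[
\Phi_{U,w}+(\beta+3\epsilon\beta^{-2})(k+2\chi_w)\in\Sigma .
\]
\end{lemma}

\begin{proof}
Assume that $w=w_0$. After a unitary change of its columns, $U=[u,U']$, where $U'$ has zero first row and
\[
u=\sigma(1;0;\tfrac12)+\sqrt{1-\sigma^2}\,(0;y;0),\qquad 0\le\sigma\le1 .
\]
Here $(0;y;0)$ is a unit vector orthogonal to the columns of $U'$. It exists also when $\sigma=1$, because $a\le d$. Let $\tilde u$ be given by the same formula with $\tilde\sigma=\min\{\sigma,\sqrt{1-\beta^2}\}$.

On the $B$-orthogonal complement of $w$, the form $B$ is an inner product. The projectors onto $u$ and $\tilde u$ in this space differ by at most $\beta$ in norm. The sum of $\chi$ over an orthonormal basis of this space is $k+\chi_w$. Hence $\chi_{\tilde u}-\chi_u+\beta(k+\chi_w)$ is of the first type in \eqref{eq:squares}. Next put
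\[
u'=\frac{\tilde u-\tilde\sigma w}{\sqrt{1-\tilde\sigma^2}},\qquad w'=\frac{w-\tilde\sigma\tilde u}{\sqrt{1-\tilde\sigma^2}} .
\]
The frame $([u',U'],w')$ is flat and has the same function $\Phi$ as $([\tilde u,U'],w)$. Moreover, $2\beta^{-2}(k+2\chi_w)-\chi_{w'}$ is of the first type in \eqref{eq:squares}. Apply the hypothesis to this flat frame, and add the first of these two functions and $\epsilon$ times the second. The result differs from the asserted function by nonnegative multiples of $1$ and $\chi_w$, which may be added as well.
\end{proof}

Finally, suppose that $A-\lambda B$ is diagonalizable, with $B$-orthonormal eigenvectors $u_1,\dots,u_{n-1},w$ for $\lambda_1^+,\dots,\lambda_{n-1}^+,\lambda_1^-$. Then
\[
\tr(X^{\HH}AX)=\sum_i\lambda_i^+\chi_{u_i}-\lambda_1^-\chi_w,\qquad \sum_i\chi_{u_i}=k+\chi_w .
\]
Summation by parts gives
\begin{align}
\tr(X^{\HH}AX)-\sum_{i=1}^k\lambda_i^+={}&(\lambda_1^+-\lambda_1^-)\chi_w+\sum_{a=1}^{k-1}(\lambda_{a+1}^+-\lambda_a^+)\,\Phi_{[u_1,\dots,u_a],w}\notag\\
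&+\sum_{i>k}(\lambda_i^+-\lambda_k^+)\chi_{u_i}.\label{eq:abel}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:1}{\rm(a)} and {\rm(b)}]
First let $n_-=1$ and $D=I_k$. In Lemma~\ref{lm:id}, take $p(0)=1$ and $p(i)=0$ for $i=-1,1,2,\dots,a+1$. Then $\mathcal R=0$ and $N-1+p_0\succeq0$. By \eqref{eq:fock}, $\Phi_{U,w}\in\Sigma_*$ for flat frames. Lemma~\ref{lm:flat} with $\epsilon=0$ and $\beta\to0$ extends this to all frames.

By \eqref{eq:abel}, $\tr(X^{\HH}AX)-\sum_{i\le k}\lambda_i^+\in\Sigma_*$ for diagonalizable positive semi-definite pencils. The others are limits of the definite pencils $(A+\epsilon I)-\lambda B$, so the same holds for them by closedness. In view of \eqref{eq:lwzl}, $v_{\Sigma_*}$ is exact. Its size is at most $2n^2\binom d{k-1}$.

Now let \textbf{$\boldsymbol{n_-}$ and $\boldsymbol D$ be general}. Take $r=q$ for (a) and $r=q-1$ for (b). Delete the first $r$ rows and columns of $A$ and $B$ to get $\widehat A$ and $\widehat B$. After a permutation, $\widehat B=\diag(B',0_r)$. Here $B'=I_d$ if $r=q$, and $B'$ has the form \eqref{eq:B} with one negative eigenvalue if $r=q-1$. Let $v'$ be the exact relaxation for $B'$ and the weight $I_{k-r}$, given by \eqref{eq:fan} or by the preceding paragraphs. Define
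\[
v(A)=\omega_k\sup_{A'}\{v'(A')\,:\,A\succeq0,\ \widehat A\succeq\diag(A',0_r)\}.
\]
The size is at most $2n+2d\le4n$ in case (a) and at most $2n+2n^2m_*\le3n^2m_*$ in case (b).

For $X\in\cX$, a unitary change of columns makes the first $r$ entries of $k-r$ columns vanish. The part $X'$ of these columns that corresponds to $B'$ satisfies $X'^{\HH}B'X'=I_{k-r}$. Thus, for feasible $A'$,
\[
\tr(DX^{\HH}AX)\ge\omega_k\tr(X^{\HH}AX)\ge\omega_k\tr(X'^{\HH}A'X')\ge\omega_kv'(A'),
\]
and $v$ is a relaxation.

For $A\succ0$, take for $A'$ the Schur complement of the trailing $r\times r$ block of $\widehat A$. The positive eigenvalues of $A'^{-1}B'$ are those of $\widehat A^{-1}\widehat B$. By Cauchy interlacing for the pencil $B-\mu A$, the $i$th largest of them is at most $1/\lambda_i^+$. Hence $v'(A')\ge\sum_{i\le k-r}\lambda_i^+$.
\end{proof}

\section{Proof of Theorem~\ref{thm:2}}\label{sec:pf2}
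We keep the notation of section~\ref{sec:pf1}, with $q=1$ and $d=n-2$, and put $\Lambda=\ln(1+1/\gamma)$. Each bound needs one more lemma. The first is a standard consequence of a theorem of Coppersmith and Rivlin; compare \cite{bcwz}.

\begin{lemma}\label{lm:cr}
Let $r\ge2$ and $\nu\le r$. If a real polynomial $P$ of degree less than $\nu$ satisfies $|P(i)|\le1$ for $i=1,\dots,r$, then $|P(0)|\le\exp(C_0\nu^2/r)$.
\end{lemma}

\begin{proof}
Put $x=\nu^2/(r-1)$. The theorem in \cite{cori} states that $|P|\le C\exp(Cx)$ on the whole interval $[1,r]$, for an absolute constant $C\ge1$. A polynomial of degree at most $\nu$ that is bounded by $1$ on $[-1,1]$ has derivative bounded on $[1,\infty)$ by that of the Chebyshev polynomial $T_\nu$ \cite{rivl}. Also $T_\nu(1+\frac2{r-1})\le\cosh(2\sqrt x)\le e^{2x}$. Integrating $P'$ over $[0,1]$ gives
\[
|P(0)|\le1+Ce^{Cx}(e^{2x}-1)\le e^{3Cx}.\qedhere
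\]
\end{proof}

\begin{lemma}\label{lm:low}
Let $1\le j\le2n$ be an integer. For every frame $(U,w)$ in which $U$ has $a$ columns,
\[
\Phi_{U,w}+n^{-j}(k+2\chi_w)\in\Sigma_\ell\qquad\text{with }\ell=O\bigl(\sqrt{j(a+j)}\,\ln n\bigr).
\]
\end{lemma}

\begin{proof}
Let $\beta=n^{-j}/2$, $\epsilon=\beta^3/48$, and $\epsilon_1=\epsilon(a+j)^{-j-1}$. By Lemma~\ref{lm:flat}, it suffices to show that $\Phi_{U,w}+16\epsilon(1+\chi_w)\in\Sigma_\ell$ for flat frames.

We combine interpolation with Chebyshev damping, as in \cite{kls}. Let $T$ be the Chebyshev polynomial of degree $\nu$ for the interval $[j,a+j+2]$, scaled so that $T(0)=1$, and put
\[
p(x)=\Bigl[(1+x)\,T(x)\prod_{i=1}^{j+1}(1-x/i)\Bigr]^2 .
\]
On that interval $|T|\le2\exp\bigl(-\nu\sqrt{j/(a+j+2)}\bigr)$, and the product of the other factors is at most $n^{O(j)}$ in modulus. So some $\nu=O(\sqrt{j(a+j)}\ln n)$ gives $0\le p\le\epsilon_1$ there.

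Write $Y\sqsupseteq Y'$ if $Y-Y'$ is a sum of terms $|W|^2$, where each $W$ has degree at most $2$ in $(z,\bar z,t)$ and involves words of length $O(\nu+j)$. For $i\le j+1$ and a real polynomial $f$ of degree $O(\nu+j)$, we have
\begin{equation}\label{eq:ff}
f\ge0\ \text{ on }[i,i+a]\quad\Longrightarrow\quad\binom Nif(N)\sqsupseteq0 .
\end{equation}
Certificates of this shape are known on the Boolean cube \cite{lpwy}. To prove \eqref{eq:ff}, use the Markov--Luk\'acs theorem to write $f(x+i)=x\sigma_1(x)+(a-x)\sigma_2(x)$, where $\sigma_1$ and $\sigma_2$ are sums of squares of degree at most $\deg f$. Since $N=\sum_l|c(y_l)^{\HH}|^2$ and $a-N=\sum_l|c(y_l)|^2$, we get $f(N+i)\sqsupseteq0$. Finally,
\[
\binom Nif(N)=\sum_{|S|=i}c_Sf(N+i)c_S^{\HH},\qquad c_S=\prod_{l\in S}c(y_l).
\]

Since $p(0)=1$ and $p\ge0$, applying \eqref{eq:ff} with $i=1$ and $f=(x-1+p)/x$ gives $N-1+p_0\sqsupseteq0$.

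Now let $f$ be the polynomial defining one of $\delta_0$, $\delta_-$, $p_0p_+$, $p_+^2$. It vanishes at $0,\dots,j$ and is at most $\epsilon_1$ in modulus on $[j+1,j+1+a]$. Thus $f=\binom x{j+1}f_1$ with $|f_1|\le\epsilon_1$ on that interval, and
\[
\epsilon\pm f=\binom x{j+1}(\epsilon_1\pm f_1)+\Bigl[\epsilon-\epsilon_1\binom x{j+1}\Bigr].
\]
The bracket is nonnegative on $[0,a]$. By \eqref{eq:ff}, $\epsilon\pm f(N)\sqsupseteq0$.

Apply this to each term of $\mathcal R$ in Lemma~\ref{lm:id}. For the mixed term, use
\[
\epsilon(|W_1|^2+|W_2|^2)-2\Re(W_1^{\HH}fW_2)=\tfrac12\sum_{\pm}(W_1\pm W_2)^{\HH}(\epsilon\mp f)(W_1\pm W_2).
\]
The result is
\[
\mathcal R\sqsupseteq-\epsilon\bigl[(t^2+\rho+1)c^{\HH}c+1+5\rho\bigr].
\]
The two expressions
\[
\cG=\tfrac14\kappa^2+t^2c^{\HH}c=(\tfrac12\kappa+c^{\HH}c)^2+c^{\HH}c
\]
show that $\cG\sqsupseteq t^2c^{\HH}c$, $\cG\sqsupseteq c^{\HH}c$, and $4\cG\sqsupseteq(c^{\HH}c)^2=\rho c^{\HH}c$. From $\kappa^2+2t^2=(t^2-\rho)^2+1+2\rho$ we get $4\cG+2t^2\sqsupseteq1+2\rho$. Therefore $\mathcal R\sqsupseteq-16\epsilon(\cG+t^2)$. The claim now follows from \eqref{eq:fock} and \eqref{eq:id}.
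\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
We begin with \textbf{the upper bound}. If $\Lambda\ge k$, it follows from Corollary~\ref{cor:1}. So let $\Lambda<k$, and let $j$ be the least integer with $n^{-j}\le\min\{\gamma,1\}/n^2$. Then $2\le j\le3+\Lambda\le2n$.

Given a frame with $a<k$, split the columns of $U$ into $b=\min\{a,\lceil\gamma/2\rceil\}$ groups $U^{(i)}$, each with at most $a'=\min\{k,1+2k/\gamma\}$ columns. Then
\[
\sum_i\Phi_{U^{(i)},w}=\Phi_{U,w}+(b-1)\chi_w .
\]
We have $b-1\le\gamma/2$, $2bn^{-j}\le\gamma/2$, and $bkn^{-j}\le\frac14$. Applying Lemma~\ref{lm:low} to each group gives
\[
\Phi_{U,w}+\gamma\chi_w+\tfrac12\in\Sigma_\ell,\qquad \ell=O\bigl(\sqrt{j(a'+j)}\,\ln n\bigr).
\]
If $\gamma\ge1$, then $j=2$ and $a'=O(1+k\Lambda)$. If $\gamma<1$, then $j=O(\Lambda)$ and $a'+j=O(k)$. In both cases $\ell=O((1+\Delta)\ln n)$.

Let $A\in\mathcal P_\gamma$. If $\lambda_1^-<\lambda_1^+$, the pencil is diagonalizable \cite[section 2]{lili}, and \eqref{eq:abel} shows that $v_{\Sigma_\ell}$ satisfies \eqref{eq:half}. Otherwise $\lambda_k^+=\lambda_1^+$ and $A-\lambda_1^+B\succeq0$. Then $\tr(X^{\HH}AX)-k\lambda_1^+$ is of the first type in \eqref{eq:squares}, and \eqref{eq:half} holds again. By \eqref{eq:sizes}, $\ln m(\gamma)=O((1+\Delta)\ln^2n)$.

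We now prove \textbf{the lower bound}. It is trivial if $k<5$ or $\gamma>k$, since $\Delta$ is then bounded. So assume that $k\ge5$ and $\gamma\le k$, and put $r=\lfloor(k-1)/2\rfloor\ge k/3$. Let $v$ have size $m$ and satisfy \eqref{eq:half}.

For $|K|=r$, the matrix $A_{K,\gamma}$ lies in $\mathcal P_\gamma$, with $\lambda_1^+=0$, $\lambda_k^+=1$, and $\sum_{i\le k}\lambda_i^+=k-r$. So $(A_{K,\gamma},\,k-r-\frac23)$ is certified, with $A_0=0$. Let $h_K$ be its map. For $|T|=k-1$, write $h_K(X_T(t))=\sum_\alpha t^\alpha h_\alpha$, suppressing $K$ and $T$ in the coefficients. Lemma~\ref{lm:lim}(a) gives
\begin{equation}\label{eq:n2}
\Bigl\|\sum_\alpha t^\alpha h_\alpha\Bigr\|^2=\frac{1+\gamma}4(t^2+t^{-2})+\frac{1-\gamma}2+|K\setminus T|-\frac13 .
\end{equation}
Thus the exponents lie in $[-1,1]$ and $\|h_{\pm1}\|^2=(1+\gamma)/4$.

Only finitely many exponents occur over all $K$ and $T$. Each coefficient is therefore a fixed linear combination of values of $h_K(X_T(\cdot))$. Hence Lemma~\ref{lm:lim}(c) applies to
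\[
M_{K,T}=\|h_1-h_{-1}\|^2\in[0,1+\gamma],\qquad M'_{K,T}=\sum_{-1<\alpha<0}\|h_\alpha\|^2 .
\]
These matrices have the following two properties:
\begin{align}
K\not\subseteq T\quad&\Longrightarrow\quad M'_{K,T}=0\ \text{ and }\ M_{K,T}\le\gamma,\label{eq:no}\\
K\subseteq T,\ M'_{K,T}=0\quad&\Longrightarrow\quad M_{K,T}\ge\gamma+\tfrac13 .\label{eq:yes}
\end{align}
The first is Lemma~\ref{lm:col}. For the second, the constant term of \eqref{eq:n2} reads $2\langle h_1,h_{-1}\rangle+\|h_0\|^2=\frac{1-\gamma}2-\frac13$.

So $M$ has low rank and approximately decides whether $K$ is disjoint from the complement of $T$. We finish with the passage from rank to polynomial degree due to Razborov \cite{razb}, in a variant of Sherstov's pattern matrix form \cite{sher}.

Label $4r$ of the $d$ indices by the triples $(i,\alpha,\alpha')\in\{1,\dots,r\}\times\mathbb F_2^2$. For $x,x',y,y'\in\mathbb F_2^r$, let
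\[
K=\{(i,x_i,x_i'):1\le i\le r\},\qquad T=\{(i,\alpha,\alpha'):\alpha y_i+\alpha'+y_i'=0\}.
\]
If $k-1=2r+1$, add one fixed further index to every $T$. There is room for all these indices, since $2r+k-1\le n-2$. Restrict $M$ and $M'$ to these $4^r$ rows and $4^r$ columns. With $\zeta_i=x_iy_i+x_i'+y_i'$, we have $K\subseteq T$ exactly when $\zeta=0$. Let $\overline M(\zeta)$ be the mean of the entries of $M$ with a given $\zeta$.

For fixed $x$ and $y$, the positions with $\zeta=0$ form a permutation pattern of order $2^r$. By \eqref{eq:no} and Lemma~\ref{lm:lim}(c), at most $m+2$ of them have $M'_{K,T}\ne0$. Hence \eqref{eq:no} and \eqref{eq:yes} give
\begin{equation}\label{eq:avg}
\overline M(0)\ge(\gamma+\tfrac13)\bigl(1-(m+2)2^{-r}\bigr),\qquad 0\le\overline M(\zeta)\le\gamma\quad(\zeta\ne0).
\end{equation}

For $S\subseteq\{1,\dots,r\}$, let $\Xi_S$ be the matrix with entries $\prod_{i\in S}(-1)^{\zeta_i}$. Its spectral norm is $4^r2^{-|S|/2}$. Different $S$ give orthogonal row spaces and orthogonal column spaces, because of the characters in $x'$ and $y'$. The Fourier coefficient of $\overline M$ at $S$ is $4^{-2r}\tr(\Xi_S^{\TT}M)$. By the rank bound, the trace norm of $M$ is at most $(m+2)\|M\|_{\F}\le(m+2)(1+\gamma)4^r$. Pair $M$ with $\sum_{|S|\ge\nu}\pm\Xi_S$. This shows that the moduli of the Fourier coefficients with $|S|\ge\nu$ add up to at most
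\[
\varepsilon=(1+\gamma)(m+2)2^{-\nu/2}.
\]

Choose
\[
\nu=\bigl\lceil2\log_2\bigl(12(1+\gamma)(1+1/\gamma)(m+2)\bigr)\bigr\rceil ,
\]
so that $\varepsilon\le\min\{\gamma,1\}/12$, and suppose that $\nu\le r$. Drop the Fourier terms with $|S|\ge\nu$ and average over the $\zeta$ with exactly $i$ nonzero entries. The result is a polynomial $P(i)$ of degree less than $\nu$. By \eqref{eq:avg}, $P(0)\ge\gamma+\frac13-2\varepsilon$ and $|P(i)|\le\gamma+\varepsilon$ for $1\le i\le r$. Lemma~\ref{lm:cr} yields
\[
\exp(C_0\nu^2/r)\ge1+\frac{1/3-3\varepsilon}{\gamma+\varepsilon}\ge1+\frac1{13\gamma}\ge\exp(\Lambda/13).
\]
Thus, whether or not $\nu\le r$, we have $\Delta=O(\nu)$. Since $\gamma\le k$, the choice of $\nu$ gives
\[
\Delta\le C_1(\ln m+\ln n+\Lambda)
\]
for some $C_1\ge1$.

If $\Lambda\le k/(2C_1)^2$, then $C_1\Lambda\le\Delta/2$, and so $\ln m\ge\Delta/(2C_1)-\ln n$. If $\Lambda$ is larger, increase $\gamma$ until $\Lambda=k/(2C_1)^2$. This does not increase $m(\gamma)$, and it reduces $\Delta$ by a factor of at most $2C_1$. The cases already treated then finish the proof.
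\end{proof}

\section{Conclusion}\label{sec:concl}
The eigenvalue formula for weighted trace minimization looks the same for definite and indefinite $B$, but its semidefinite relaxations behave very differently. For nonsingular $B$ with $1\le n_-<k<n_+$ and $D\succ0$, the last eigenvalue that a relaxation can detect is $\lambda_{k-n_-+1}^+$. Detecting it takes size $\binom{n_+-n_-}{k-n_-}$ up to a factor $O(n^2)$. For $n_-=1$, $D=I_k$, and $k\le n/2$, a relative gap $\gamma$ reduces the logarithm of the size needed for \eqref{eq:half} to $\min\{k,\sqrt{k\ln(1+1/\gamma)}\}$, up to polylogarithmic factors and terms.

Two questions are left open. One is whether the logarithmic factors in Theorem~\ref{thm:2} can be removed. The other is how the size depends on a prescribed bound for the condition number of the eigenvector matrix, about which the limit in Lemma~\ref{lm:lim} gives no quantitative information.

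\end{document}
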